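# Linear System Realization on Highly Connected Networks: Connectivity Bounds Independent of Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which connectivity patterns can realize nearly every linear controller? We show that high connectivity is enough, under assumptions on self-loops, reciprocity and the attachment of inputs and outputs. Consider a network of $n$ scalar nodes, each with a self-loop, with $m$ inputs and $q$ outputs. Suppose that its edges are reciprocal and that each input–output pair has its own node attached to both. We prove that if the network is $4000(m+q)^2$-connected, then it exactly realizes a generic strictly proper system of order $n$, with complex weights. Connectivity $mq-1$ does not suffice, so the bound has the optimal order when $m$ and $q$ are comparable. We then consider real weights on directed networks with self-loops and distinct input and output nodes. Here strong connectivity $O((m+q+\ln(1/\varepsilon))/\varepsilon)$ suffices to realize every real strictly proper controller of order at most $(1-\varepsilon)n$, up to a stable additive error of arbitrarily small $\mathcal H_\infty$ norm. The linear dependence on $m+q$ is optimal.

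## I. Introduction

The wiring of a neural circuit is set by anatomy, yet one circuit may have to implement many controllers. Motivated by this, Du and Li [1] asked which transfer functions have a state-space realization with a prescribed connectivity pattern. They showed that a pattern realizes either nearly all controllers or very few, and called patterns of the first kind *generically realizing*. Their tests use Gröbner bases or a search over elementary similarity transforms, and they note that these do not scale. For a large circuit, one would like a simple property of the graph that guarantees a positive answer.

Structured systems theory gives graph conditions for controllability, rank and zero structure [2], [3], but these do not describe the set of realizable transfer functions. Work on structured realizability in distributed control, such as [4], lets each node carry several states. The closest results concern compartment models. Meshkat and Sullivant [5] computed the dimension of the set of scalar transfer functions for certain graphs that are built one node at a time. Baaijens and Draisma [6] gave a rank test and constructions from ear decompositions. These graph conditions, like the sufficient condition in [1], require a suitable construction sequence.

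Our question is modeled on rigidity theory. Lovász and Yemini [7] conjectured that every sufficiently connected graph is generically rigid in $\mathbb R^d$, and Villányi [8] proved this. We prove an analogous statement for realization. A different proof is needed, because the signal at a node depends on the whole network, whereas the position of a joint is a free variable.

*Contributions:* All nodes are assumed to have self-loops.

1. Every reciprocal $4000(m+q)^2$-connected pattern with a separate relay node for each input–output pair is generically realizing over $\mathbb C$ (Theorem 1). A directed version holds with larger relays (Theorem 2).
2. Every directed pattern with distinct input and output nodes and strong connectivity at least $1000(m+q+\ln(1/\varepsilon))/\varepsilon$ realizes every real strictly proper controller of order at most $(1-\varepsilon)n$. The weights are real, and there is an arbitrarily small stable error (Theorem 3).
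3. In Theorem 1, connectivity $mq$ is needed, and neither reciprocity nor the relay condition can be dropped. In Theorem 3, connectivity of order $m+q$ is needed (Section VI).

The hypotheses of Theorems 1 and 3 can be checked in polynomial time by maximum flow and bipartite matching.

Section II gives definitions. Section III finds a small, well-connected subnetwork that is used in both proofs. Section IV treats exact realization, and Section V treats real weights. Examples and open questions follow in Sections VI and VII.

**Notation:** We write $\sigma=m+q$. For a node set $Z$, $N^-(Z)$ and $N^+(Z)$ are the nodes outside $Z$ with an edge into $Z$ and from $Z$, respectively. $G[U]$ is the subgraph induced on $U$. A property is *generic* if it holds outside a proper algebraic subset. For rational matrices, $O(s^k)$ refers to $s\to\infty$.

## II. Problem setup

A triple $\Sigma=(A,B,C)$ of order $n$ describes the controller
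$$\dot z=Az+By,\qquad u=Cz,$$
with $m$ inputs and $q$ outputs. Its transfer function is $\mathbf K=C(sI-A)^{-1}B$, and its Markov parameters are $CB, CAB, CA^2B,\dots$. We write $\Sigma_1\oplus\Sigma_2$ for a parallel connection. As in [1], feedthrough is omitted.

A *support* $\mathcal S=(\mathcal A,\mathcal B,\mathcal C)$ is a triple of $0/1$ matrices. A triple $\Sigma$ *satisfies* $\mathcal S$ if it vanishes wherever $\mathcal S$ does, and its remaining entries are called *weights*.

The graph $G$ of $\mathcal S$ has node set $V=\{1,\dots,n\}$ and an edge $j\to i$ whenever $i\ne j$ and $\mathcal A_{ij}=1$. Node $i$ *receives* input $a$ if $\mathcal B_{ia}=1$ and *feeds* output $b$ if $\mathcal C_{bi}=1$.

**Assumption 1.** Throughout, $\mathcal A_{ii}=1$ for every $i$.

Thus each node has an adjustable leak rate.

**Definition 1.** $\mathcal S$ is **reciprocal** if $\mathcal A$ is symmetric. It is **$\kappa$-connected** if $G$ has more than $\kappa$ nodes and stays strongly connected after deleting any set of fewer than $\kappa$ nodes. Noninteger $\kappa$ is rounded up.

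**Definition 2.** $\mathcal S$ is **generically realizing** if a generic complex triple of order $n$ is similar to a triple satisfying $\mathcal S$.

**Remark:** For $m=q=1$, this is the notion of [1]. For $m,q>1$, the parameterization in [1] uses full-rank residues, and hence repeated eigenvalues. Definition 2 uses all systems of order $n$. Theorems 1 and 2 make no claim about that smaller family.

A generic system has no zero entry in $CB$. Hence, as in [1], each input–output pair needs a node attached to both. We will ask that these nodes be distinct.

**Definition 3.** A **relay** for the pair $(a,b)$ is a rooted forest whose edges are present in $G$ in both directions, and whose roots all receive input $a$ and feed output $b$. $\mathcal S$ **has relays of size $d$** if there are $mq$ node-disjoint relays $W_{ab}$, one per pair, with $d$ nodes each. The case $d=1$ is the **relay condition**.

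We study two problems.

**Problem 1.** Find a connectivity, independent of $n$, that makes a support generically realizing.

**Problem 2.** Find a connectivity, independent of $n$, that lets a support implement every real controller of order close to $n$ with real weights.

## III. Backbones of highly connected supports

For $0<\varepsilon<1$, define
$$\kappa(\varepsilon)=1000\,\frac{\sigma+\ln(1/\varepsilon)}{\varepsilon}.$$

Small connected dominating sets are well known for undirected graphs [9]. We need a directed version with higher connectivity. The proof combines random sampling with the two-phase greedy method of Frank [10].

**Lemma 1.** Let $G$ be $\kappa(\varepsilon)$-connected, and let $R$ be a set of at most $6\sigma$ nodes. There is a set $D\supseteq R$, called a **backbone**, such that:

1. $|D|\le\varepsilon n$.
2. Every node has at least $3\sigma$ in-neighbors and $3\sigma$ out-neighbors in $D$.
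3. $G[U]$ is $3\sigma$-connected for every $U\supseteq D$.

*Proof.* Put $\ell=3\sigma$ and $\kappa=\kappa(\varepsilon)$. Enlarge $R$ to $2\ell$ nodes.

*Sampling.* Select each node independently with probability $\varepsilon/20$. The number of selected in-neighbors of a given node has mean $\mu\ge16\ell+16\ln(1/\varepsilon)$. By the Chernoff bound, it is below $3\ell$ with probability at most $e^{-\mu/8}\le\varepsilon/(120\ell)$. The same holds for out-neighbors. Repair each failure by adding at most $3\ell$ nodes. Taking expectations gives a set $S$ with $|S|\le\varepsilon n/10$ in which every node has at least $3\ell$ in-neighbors and $3\ell$ out-neighbors.

*Tight sets.* Start with $D=S\cup R$. For nonempty $Z\subseteq V\setminus R$, put
$$f(Z)=|N^-(Z)\cap D|.$$
Suppose that $f\ge j$ on all such sets, where $j<2\ell$. We will raise this bound to $j+1$.

Call $Z$ *tight* if $f(Z)=j$. Since $f$ is submodular, two intersecting tight sets have tight union and intersection. Every tight $Z$ has two further properties:

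- It contains at least $3\ell-j>\ell$ nodes of $S$.
- At least $\kappa/2$ nodes of $N^-(Z)$ lie outside $D$. Indeed, some node of $R$ is outside $Z\cup N^-(Z)$, so $N^-(Z)$ is a separator and has at least $\kappa$ nodes.

Say that an edge *covers* $Z$ if its head is in $Z$ and its tail is outside $Z\cup D$. Successively choose an inclusion-minimal tight set $Z_i$ not covered by $E_{<i}=E_1\cup\dots\cup E_{i-1}$, and let $E_i$ consist of all edges covering $Z_i$. Stop after $t$ steps, when every tight set is covered.

An edge covering an intersection covers one of the two sets. So minimality gives:

> $(\ast)$ A tight set that meets $Z_i$ and is not covered by $E_{<i}$ contains $Z_i$.

*Counting.* By $(\ast)$, for $i<k$ either $Z_i\cap Z_k=\emptyset$ or $Z_i\subseteq Z_k$. In the second case, $Z_k$ contains all tails of $E_i$, so $|Z_k\setminus Z_i|\ge\kappa/2$.

The sets $Z_i$ therefore form a forest under inclusion. It has at most $|S|/\ell$ leaves, and at most that many sets with two or more children. At most $2n/\kappa$ sets have exactly one child, since their differences with their children are disjoint. Thus
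$$t\le 2|S|/\ell+2n/\kappa.$$

*Pruning.* For $i=t,\dots,1$, we replace $E_i$ by at most one of its edges while keeping every tight set covered. Consider the tight sets covered neither by $E_{<i}$ nor by the edges already kept. Each is covered by $E_i$, so each contains $Z_i$ by $(\ast)$. If there are any such sets, their union is one of them. An edge of $E_i$ that covers the union covers them all, and we keep that edge.

Adding the tails of the kept edges to $D$ gives $f\ge j+1$.

Apply this procedure for $j=0,\dots,2\ell-1$, and then repeat in the reversed graph. The resulting set satisfies
$$|D|\le 9|S|+2\ell+8\ell n/\kappa\le0.9\,\varepsilon n+10\ell n/\kappa\le\varepsilon n.$$

*Connectivity.* Delete a set $Q$ of fewer than $\ell$ nodes from $G[D]$, and let $P$ be the set of nodes that can reach a given remaining node. The set $Z=P\setminus R$ is nonempty, because that node has at least $3\ell$ in-neighbors in $S$. Moreover,
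$$N^-(Z)\cap D\subseteq Q\cup(P\cap R).$$
As $f(Z)\ge2\ell$, more than half of $R$ reaches the given node. Symmetrically, every remaining node reaches more than half of $R$. So $G[D]-Q$ is strongly connected. Property 2 extends the conclusion to every $U\supseteq D$. ∎

## IV. Generically realizing supports

We now solve Problem 1.

**Theorem 1.** Under Assumption 1, every reciprocal $4000(m+q)^2$-connected support that satisfies the relay condition is generically realizing.

This will follow from a statement about directed supports.

**Theorem 2.** Let $0<\varepsilon\le1/(2\sigma)$. Under Assumption 1, every $\kappa(\varepsilon)$-connected support with relays of size $d=\lfloor\varepsilon n/\sigma\rfloor+1$ is generically realizing.

A relay may consist of roots alone, so Theorem 2 needs no reciprocal edges when enough nodes are attached to the inputs and outputs.

The idea is as follows. Systems of order $n$ form a family of dimension $\sigma n$, and the backbone may fall well short of its share. We add the other nodes one at a time. Each supplies the $\sigma$ dimensions that its own pole requires. Once the relays are present, each also supplies at least one missing dimension, until none is missing.

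Until Section IV-D, assume the hypotheses of Theorem 2. Delete all input and output connections except those joining the roots of $W_{ab}$ to input $a$ and output $b$. It suffices to prove the theorem for this sparser support. Choose a backbone $D$ that contains a root of each $W_{a1}$ and each $W_{1b}$. Then each input $a$ has a node $x_a\in D$ that receives it and no other input. The same holds for outputs.

### A. The deficiency of a subnetwork

For $U\supseteq D$, let $\mathcal S[U]$ be the restriction of $\mathcal S$ to $U$. Given $\Sigma$ satisfying $\mathcal S[U]$, put
$$X=(sI-A)^{-1}B,\qquad Y=C(sI-A)^{-1}.$$
The derivative of the transfer function is
$$\delta\mathbf K=Y\,\delta A\,X+Y\,\delta B+\delta C\,X. \tag{1}$$

Let $\mathcal T(\Sigma)$ be the space of all derivatives (1). Let $\mathcal T_{\mathcal S}(\Sigma)$ be the subspace obtained from directions satisfying $\mathcal S[U]$. The maximum of $\dim\mathcal T_{\mathcal S}(\Sigma)$ is attained generically, and we denote it by $r(U)$.

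**Definition 4.** The **deficiency** of $U$ is $\operatorname{def}(U)=\sigma|U|-r(U)$.

**Lemma 2.** For generic $\Sigma$ satisfying $\mathcal S[U]$, we have $\dim\mathcal T(\Sigma)=\sigma|U|$. In particular, $\operatorname{def}(U)\ge0$. If $\operatorname{def}(V)=0$, then $\mathcal S$ is generically realizing.

*Proof.* The graph $G[U]$ is strongly connected, every node has a self-loop, and inputs and outputs are attached. So a generic $\Sigma$ is controllable and observable [2], [3], with distinct eigenvalues. Near such a triple,
$$\mathbf K=\sum_i \frac{c_ib_i}{s-\lambda_i},$$
where the poles and the nonzero rank-one residues vary analytically and freely. Each pole contributes one dimension and each residue contributes $\sigma-1$.

For $U=V$, the kernel of (1) therefore has dimension $n^2$. It equals the tangent space of the similarity orbit, which has dimension $n^2$ by minimality. If $\operatorname{def}(V)=0$, every direction is the sum of an orbit direction and a direction satisfying $\mathcal S$. Hence the map
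$$(T,\Sigma)\mapsto(T^{-1}AT,\,T^{-1}B,\,CT),$$
with $\Sigma$ satisfying $\mathcal S$, has surjective derivative at some point. By Chevalley's theorem, its image contains the complement of a proper algebraic subset. ∎

### B. Zeros, delays and relays

Fix $U\supseteq D$ and $v\notin U$. Let $J^-$ and $J^+$ be the in-neighbors and out-neighbors of $v$ in $U$. Let $X_-$ consist of the rows of $X$ indexed by $J^-$, and let $Y_+$ consist of the columns of $Y$ indexed by $J^+$.

We first show that these two subsystems have no finite zeros.

**Lemma 3.** For generic $\Sigma$ satisfying $\mathcal S[U]$, there are polynomial matrices $M_1,M_2,N_1,N_2$ such that
$$X=M_1X_-,\quad I_m=M_2X_-,\quad Y=Y_+N_1,\quad I_q=Y_+N_2. \tag{2}$$

*Proof.* Let $E$ select the coordinates in $J^-$. We claim that, generically, the pencil
$$\begin{bmatrix}sI-A&-B\\E&0\end{bmatrix}$$
has full column rank at every $s\in\mathbb C$.

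Consider a nonzero kernel vector $(x,w)$. The nodes $x_a$ give $B$ full column rank, so $x$ has a nonempty support $Z\subseteq U\setminus J^-$. The set $N^+(Z)\cap U$ either contains $J^-$ or separates $Z$ from a node of $J^-$ in $G[U]$. It therefore has at least $3\sigma>m$ nodes.

For fixed $Z$, the choices of $s$ and of $(x,w)$ up to scale have dimension $|Z|+m$. Each choice imposes a nontrivial affine equation on the weights in row $i$, for every $i\in Z\cup(N^+(Z)\cap U)$. For $i\in Z$ this uses Assumption 1. Different rows involve different weights, so there are more than $|Z|+m$ independent equations. Thus the weights that admit a kernel vector lie in a proper algebraic subset, which proves the claim.

By the Smith form, the pencil has a polynomial left inverse. The pencil maps $\begin{bmatrix}X\\I_m\end{bmatrix}$ to $\begin{bmatrix}0\\X_-\end{bmatrix}$, and this gives $M_1$ and $M_2$. Transposition gives $N_1$ and $N_2$. ∎

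Next we bound the zeros at infinity.

**Lemma 4.** For generic $\Sigma$ satisfying $\mathcal S[U]$, $X_-$ has a rational left inverse that is $O(s^d)$, and $Y_+$ has a rational right inverse that is $O(s^d)$.

*Proof.* A *$k$-linking* consists of $k$ disjoint paths in $G[U]$ that end in $J^-$ and whose first nodes receive distinct inputs. Let $L_k$ be the least number of nodes in a $k$-linking, with $L_0=0$.

Every $k\times k$ minor of $X_-$ is $O(s^{-L_k})$, and generically some minor has exactly this order [11]. To see this, write the minor as a bordered determinant divided by $\det(sI-A)$. The terms of highest degree correspond to smallest linkings, and they are distinct monomials in the weights.

By Cramer's rule, it suffices to prove that
$$L_m-L_{m-1}\le d. \tag{3}$$

Menger's theorem shows that both numbers are finite. Take a smallest $(m-1)$-linking, and let $a$ be its unused input. It avoids $x_a$: no path starts there, and a path through $x_a$ could be shortened to start there.

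Choose $\sigma$ out-neighbors of $x_a$ in $D$, distinct from the nodes $x_{a'}$ with $a'\ne a$. By Menger's theorem, these $\sigma+m-1$ nodes have disjoint paths to $J^-$ in $G[D]-x_a$. Prepend $x_a$ to the paths that start at its $\sigma$ chosen neighbors.

Send flow $1/\sigma$ along each of these $\sigma+m-1$ paths. Send flow $1-1/\sigma$ along each path of the smallest $(m-1)$-linking. Every input now sends one unit, and every node carries at most one unit. The sum of the node loads is at most
$$L_{m-1}+|D|/\sigma+1.$$
Integrality of minimum-cost flows gives an $m$-linking with at most this many nodes. This proves (3). The statement for $Y_+$ follows by transposition. ∎

The relays control the first $2d$ Markov parameters. The argument for a single relay is a continued-fraction expansion; compare [5].

**Lemma 5.** Suppose that $U$ contains all the relays. For generic $\Sigma$ satisfying $\mathcal S[U]$, the coefficients of $s^{-1},\dots,s^{-2d}$ of an element of $\mathcal T_{\mathcal S}(\Sigma)$ can be prescribed arbitrarily.

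*Proof.* We show by induction that a relay with $d$ nodes realizes a generic scalar function of order $d$. If it has several trees, divide the partial fractions among them. If it is one tree, its transfer function is
$$\frac{\beta}{s-\alpha-\mathbf K'},$$
where $\mathbf K'$ is realized by the forest obtained by deleting the root. Polynomial division writes a generic function of order $d$ in this form, with $\mathbf K'$ generic of order $d-1$.

The first $2d$ Markov parameters of a scalar function of order $d$ are algebraically independent, since any list with a nonsingular $d\times d$ Hankel matrix occurs. Set all weights outside the relays to zero. Entry $(b,a)$ of $\mathbf K$ is then the transfer function of $W_{ab}$. Thus the map from weights to the first $2d$ Markov parameters has dense image, and its derivative is generically surjective. ∎

### C. Adding one node

The following lemma is the central step.

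**Lemma 6.** Let $U\supseteq D$ and $v\notin U$.

1. $\operatorname{def}(U\cup\{v\})\le\operatorname{def}(U)$.
2. If $U$ contains all the relays and equality holds, then $\operatorname{def}(U)=0$.

*Proof.* Fix a generic $\Sigma$ satisfying $\mathcal S[U]$, and let $\lambda$ lie outside the spectrum of $A$. For $f\in\mathbb C^{J^-}$ and $g\in\mathbb C^{J^+}$, define
$$F(g,f)=\frac{Y_+\,g f^\top X_-}{s-\lambda}.$$
By (2), $X_-(\lambda)$ has rank $m$ and $Y_+(\lambda)$ has rank $q$. Choose $f,g$ so that $b=f^\top X_-(\lambda)$ and $c=Y_+(\lambda)g$ are nonzero.

*Part 1.* Attach $v$ with self-loop $\lambda$, incoming weights $f$, and outgoing weights $\theta g$. Give it zero input and output weights. Apply (1) to the enlarged system and let $\theta\to0$. Then:

- The derivatives in the old weights converge to a spanning set of $\mathcal T_{\mathcal S}(\Sigma)$.
- The derivatives in the outgoing weights converge to $F(g',f)$, for arbitrary $g'$.
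- The derivatives in the incoming weights, divided by $\theta$, converge to $F(g,f')$, for arbitrary $f'$.
- The derivative in the self-loop, divided by $\theta$, converges to $F(g,f)/(s-\lambda)$.

Convergence is coefficientwise at infinity. Let $\mathcal L$ be the span of these limits. Linear independence is an open condition, so $r(U\cup\{v\})\ge\dim\mathcal L$.

Let $\pi$ send an element of $\mathcal L$ to its principal part at $\lambda$. The residues $c'b+cb'$ span a space of dimension $\sigma-1$, and the double pole adds one dimension. So $\pi$ has rank $\sigma$. Its kernel contains $\mathcal T_{\mathcal S}(\Sigma)$. Hence $\dim\mathcal L\ge r(U)+\sigma$, which proves Part 1.

*Part 2.* Equality forces $\ker\pi=\mathcal T_{\mathcal S}(\Sigma)$ for every admissible $\lambda,f,g$. The admissible $f$ and $g$ span their spaces, so by linearity
$$F(g,f)\in\mathcal T_{\mathcal S}(\Sigma)\quad\text{whenever } Y_+(\lambda)g=0\text{ or }f^\top X_-(\lambda)=0. \tag{4}$$

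For an $m\times q$ polynomial matrix $H$, let $\langle H,F\rangle$ be the coefficient of $s^{-1}$ in the expansion of $\operatorname{tr}(HF)$ at infinity. Every linear functional on $\mathcal T(\Sigma)$ has this form. Suppose that $H$ annihilates $\mathcal T_{\mathcal S}(\Sigma)$. We show that it annihilates all of $\mathcal T(\Sigma)$.

Let $P$ be the polynomial part of $X_-HY_+$. Expanding $1/(s-\lambda)$ gives
$$\langle H,F(g,f)\rangle=f^\top P(\lambda)g.$$
Apply (4) with $g$ a column of $(I-N_2Y_+)(\lambda)$, and then with $f^\top$ a row of $(I-X_-M_2)(\lambda)$. Since $\lambda$ is arbitrary outside a finite set, we obtain $P=PN_2Y_+$ and $P=X_-M_2P$. Therefore
$$P=X_-H'Y_+,\qquad H'=M_2PN_2,$$
and $H'$ is polynomial. By (2), the matrices
$$XH'Y=M_1PN_1,\qquad H'Y=M_2PN_1,\qquad XH'=M_1PN_2$$
are polynomial too. By (1) and cyclicity of the trace, $H'$ annihilates $\mathcal T(\Sigma)$.

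It remains to show that $H=H'$. By the definition of $P$,
$$X_-(H-H')Y_+=O(s^{-1}).$$
Lemma 4 then shows that $H-H'$ has degree at most $2d-1$. So its pairing involves only the coefficients of $s^{-1},\dots,s^{-2d}$. It annihilates $\mathcal T_{\mathcal S}(\Sigma)$, where these coefficients are arbitrary by Lemma 5. Hence $H=H'$.

We conclude that $\mathcal T_{\mathcal S}(\Sigma)=\mathcal T(\Sigma)$, and so $\operatorname{def}(U)=0$. ∎

### D. Proofs of the theorems

*Proof of Theorem 2.* We have $\operatorname{def}(D)\le\sigma|D|$. First add the relay nodes one at a time. By Lemma 6, this does not increase the deficiency. Each further node lowers the deficiency by at least one unless it is already zero.

At least $\sigma|D|$ further nodes are available. Indeed, $mq\le\sigma^2/4$, $\sigma\ge2$ and $n>2000\sigma^2$, so
$$|D|+mqd+\sigma|D|\le\Big(1+\frac{5\sigma}{4}\Big)\varepsilon n+\frac{\sigma^2}{4}\le\frac{7n}{8}+\frac{\sigma^2}{4}\le n.$$
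Thus $\operatorname{def}(V)=0$, and Lemma 2 applies. ∎

*Proof of Theorem 1.* Take $\varepsilon=1/(2\sigma)$. Then $\kappa(\varepsilon)\le4000\sigma^2$, and $mqd\le n/8+\sigma^2/4\le n$.

We use the Győri–Lovász theorem [12], [13]. Given $k$ distinct nodes of a $k$-connected undirected graph, and $k$ positive sizes summing to $n$, it gives a partition into connected parts of those sizes, each containing its prescribed node.

Apply it to the $mq$ nodes from the relay condition, with every size at least $d$. Each part contains a tree on $d$ nodes rooted at its prescribed node. These trees are relays of size $d$, so Theorem 2 applies. ∎

## V. Real-valued realization of every controller

Generic realizability over $\mathbb C$ does not guarantee real weights for a given controller. We now solve Problem 2 by allowing a small fraction of the states to be fast and stable. Reciprocity and relays are not needed.

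**Theorem 3.** Let $0<\varepsilon<1$, and let $\mathcal S$ be $\kappa(\varepsilon)$-connected and satisfy Assumption 1. Suppose there are $m+q$ distinct nodes, one receiving each input and one feeding each output.

Let $\Sigma$ be any real minimal triple of order $\nu\le(1-\varepsilon)n$, and let $\eta>0$. Then some real triple satisfying $\mathcal S$ is similar to $\Sigma\oplus\Sigma_e$, where $\Sigma_e$ has a Hurwitz state matrix and $\mathcal H_\infty$ norm less than $\eta$.

The target may be unstable, and every additional mode is stable. By the small-gain theorem, if $\Sigma$ internally stabilizes a plant, then so does the network when $\eta$ is small.

We use the standard decoupling of two time scales [14, Ch. 2].

**Lemma 7.** Consider the real system
$$\dot x=A_{11}x+A_{12}w+B_1y,\qquad \tau\dot w=A_{21}x+A_{22}w+B_2y,\qquad u=C_1x+C_2w,$$
with $A_{22}$ Hurwitz. On a neighborhood of $\{\tau=0\}$ in the space of these data, there are continuous triples $\Sigma_s$ and $\Sigma_f=(A_f,B_f,C_f)$ with the following properties. For $\tau>0$, the system is similar to $\Sigma_s\oplus(A_f/\tau,B_f/\tau,C_f)$. At $\tau=0$, we have $\Sigma_f=(A_{22},B_2,C_2)$ and
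$$\Sigma_s=(A_{11}-A_{12}A_{22}^{-1}A_{21},\ B_1-A_{12}A_{22}^{-1}B_2,\ C_1-C_2A_{22}^{-1}A_{21}).$$

*Proof.* Use the coordinates $w'=w+Lx$ and $x'=x-\tau Mw'$, where
$$A_{22}L=A_{21}+\tau L(A_{11}-A_{12}L),$$
$$M(A_{22}+\tau LA_{12})=A_{12}+\tau(A_{11}-A_{12}L)M.$$
The implicit function theorem gives $L$ and $M$ near $\tau=0$. Substitution gives the result. ∎

Rescaling time does not change the $\mathcal H_\infty$ norm. So if $C_2(sI-A_{22})^{-1}B_2=0$, the fast summand is stable for small $\tau$ and its norm tends to zero. This is uniform on compact sets of such data.

*Proof of Theorem 3.* Call the $\sigma$ input and output nodes *terminals*. Choose a backbone $D$ containing them, and let $D'$ be $D$ without the terminals. Choose $\nu$ nodes outside $D$, called *state nodes*. Disconnect all other nodes outside $D$ and give them self-loop $-1$. They will be part of $\Sigma_e$.

We first approximate the controller on a network in which every terminal is joined to every state node. We then simulate that network through $D'$, and finally make the slow part exact.

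*Step 1: an auxiliary network.* By pole placement, there is a real $F$ such that $A+BF$ has distinct real eigenvalues. The same holds for $A'+B'F$ when $\Sigma'=(A',B',C')$ ranges over a small closed ball $\mathbb B$ centered at $\Sigma$, of radius $\rho$. Choose a real $T$, continuous in $\Sigma'$, such that $\Lambda=T^{-1}(A'+B'F)T$ is diagonal. Consider
$$\begin{aligned}\dot x&=\Lambda x+T^{-1}B'\xi,\\ \tau\dot\xi&=-\xi-FTx+y,\\ \tau\dot\zeta&=-\zeta+C'Tx,\qquad u=\zeta.\end{aligned} \tag{5}$$
Place $x$ on the state nodes, $\xi$ on the input terminals, and $\zeta$ on the output terminals.

At $\tau=0$, the slow part of (5) is $\Sigma'$ in the basis $T$, and the fast transfer function is zero. Fix a small $\tau>0$ so that, uniformly on $\mathbb B$:

- the slow part, returned to the original basis, is within $\rho/2$ of $\Sigma'$;
- the fast part is stable, with norm less than $\eta/2$.

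Let $M$ be the state matrix of (5). Its only nonzero off-diagonal entries join terminals to state nodes.

*Step 2: weights on the backbone.* The graph $G[D']$ is $2\sigma$-connected. For each terminal or state node $v$, choose sets $J_v^-$ and $J_v^+$ of $2\sigma$ in-neighbors and $2\sigma$ out-neighbors in $D'$.

There is a real Hurwitz matrix $A_0$ supported on $G[D']$ and its self-loops such that every $2\sigma\times2\sigma$ submatrix of $\Gamma=-A_0^{-1}$ is nonsingular. To see this, fix a submatrix and join its column set to its row set by $2\sigma$ disjoint paths. Put $-1$ on the diagonal and $1$ on the path edges. The submatrix is then a permutation matrix. So each minor is a nonzero rational function of the weights, and a generic real $A_0$ near $-I$ works.

Number the terminals $1,\dots,\sigma$. We choose real vectors $f_i$ supported on $J_i^-$ and $g_i$ supported on $J_i^+$ such that:

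- (a) $f_i^\top\Gamma g_j=0$ for $i\ne j$.
- (b) For every state node $v$, the vectors $\Gamma g_i$ restricted to $J_v^-$ are independent, and so are the vectors $\Gamma^\top f_i$ restricted to $J_v^+$.

We choose them in order, following the sequential construction of orthogonal representations in [15]. At step $i$, condition (a) confines $g_i$ to a subspace of dimension at least $2\sigma-i+1>i-1$. For each $v$, the map $g_i\mapsto(\Gamma g_i)|_{J_v^-}$ is injective. So the choices that violate (b) form finitely many proper subspaces, which we can avoid. The choice of $f_i$ is symmetric.

By (b), each state node $v$ has vectors $f_v$ and $g_v$, supported on $J_v^-$ and $J_v^+$ and depending linearly on $M$, such that
$$f_v^\top\Gamma g_i=M_{vi},\qquad f_i^\top\Gamma g_v=M_{iv}\qquad(i=1,\dots,\sigma).$$

Multiply the vectors of the state nodes by $\theta>0$, and those of the terminals by $1/\theta$. Let $\Phi$ have the scaled $f^\top$ as rows, and let $\Psi$ have the scaled $g$ as columns. Off the diagonal, $\Phi\Gamma\Psi$ agrees with $M$, except for entries of order $\theta^2$ between state nodes. Choose a diagonal $\Lambda_0$ so that $\Lambda_0+\Phi\Gamma\Psi$ has the same diagonal as $M$.

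Now take the state matrix
$$\begin{bmatrix}\Lambda_0&\Phi\\ \Psi/\tau'&A_0/\tau'\end{bmatrix}, \tag{6}$$
with the input and output weights of (5). This triple satisfies $\mathcal S$, and no input or output is attached to its fast block.

Choose $\theta$ small, and then $\tau'$ small. By Lemma 7, (6) splits into a stable part of norm less than $\eta/2$ and a part arbitrarily close to (5), uniformly on $\mathbb B$. By continuity, the latter part splits as in Step 1. Hence the whole network is similar to
$$\varphi(\Sigma')\oplus\Sigma_e(\Sigma'),$$
where $\varphi$ is continuous, $\|\varphi(\Sigma')-\Sigma'\|\le\rho$, and $\Sigma_e(\Sigma')$ is stable with norm less than $\eta$.

*Step 3: exactness.* The map $\Sigma'\mapsto\Sigma+\Sigma'-\varphi(\Sigma')$ sends $\mathbb B$ continuously into itself. By Brouwer's theorem it has a fixed point, and at that point $\varphi(\Sigma')=\Sigma$. ∎

## VI. Examples

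### A. Sparse random networks

Fix $m$, $q$ and a finite set of input and output connections satisfying the relay condition. We use standard connectivity results for random graphs [16]. Each statement holds with probability tending to one as $n\to\infty$.

For fixed $\kappa\ge4000\sigma^2$, a random $\kappa$-regular graph is $\kappa$-connected. Its reciprocal support is therefore generically realizing.

Now join each pair of nodes reciprocally with probability $c\ln n/n$. For $c>1$, the graph is $\kappa$-connected for every fixed $\kappa$, so the support is generically realizing. For $c<1$, some node has no edges, inputs or outputs, so it is not. Thus $\ln n/n$ is a sharp threshold.

### B. Limits of the hypotheses

**Proposition 1.** Each of the following classes contains a support that satisfies Assumption 1 and is not generically realizing:

1. Reciprocal $(mq-1)$-connected supports satisfying the relay condition, when $mq\ge2$.
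2. Reciprocal $\kappa$-connected supports with any prescribed finite set of input and output connections that violates the relay condition, for any $\kappa$.
3. Directed $\kappa$-connected supports satisfying the relay condition, for any $\kappa$.

*Proof.* If $n\ge t\min(m,q)$, a shift register gives arbitrary values to the first $t$ Markov parameters. So it suffices to find a polynomial relation among those parameters on $\mathcal S$.

A *tube of width $k$* is a sequence of layers of $k$ nodes, with all reciprocal edges within each layer and between consecutive layers.

*Case 1.* Put $k=mq-1$. Take a clique $Q$ of $mq$ nodes attached to all inputs and outputs. Take $k$ tubes of width $k$ and length $t$, and join their last layers completely. Join the first layer of each tube to its own node of $Q$ by one reciprocal edge. Deleting fewer than $k$ nodes leaves every layer nonempty and one attaching edge intact. So the graph is $k$-connected.

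The first $t$ Markov parameters do not involve the edges between tubes. Without those edges,
$$\mathbf K=C_Q\big(sI-A_Q-\operatorname{diag}(h_1,\dots,h_k,0)\big)^{-1}B_Q,$$
where the $h_i$ are scalar and strictly proper. The $mqt$ entries in question are therefore polynomials in $kt+mq(mq+\sigma)$ quantities. They are algebraically dependent for large $t$. Also $n\ge k^2t\ge t\min(m,q)$.

*Case 2.* By Hall's theorem, there is a set $\Pi$ of input–output pairs whose possible relay nodes form a set $N$ with $|N|<|\Pi|$. Place all attached nodes in a long tube of width $\kappa$, at mutual distance at least $mq$. For $(a,b)\in\Pi$ and $0\le j<|\Pi|$,
$$(CA^jB)_{ba}=\sum_{v\in N}C_{bv}B_{va}(A^j)_{vv}.$$
These entries form a singular $|\Pi|\times|\Pi|$ matrix.

*Case 3.* We may assume $\kappa\ge mq$. Arrange $t>\sigma+1$ layers of $\kappa$ nodes in a cycle, with all edges from each layer to the next. Attach $mq$ nodes of one layer to all inputs and outputs. The first $t$ Markov parameters involve only the self-loops and the input and output weights of those nodes. These are $mq(\sigma+1)<mqt$ quantities. ∎

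Part 1 shows that Theorem 1 has the optimal order when $m$ and $q$ are comparable. Part 2 shows that the relay condition characterizes the input and output connections for which all sufficiently connected reciprocal networks are generically realizing.

Finally, Theorem 3 needs connectivity linear in $\sigma$. Take the $\kappa$-connected graph with edges $i\to i+1,\dots,i+\kappa$ modulo $n$, and attach $\sigma$ terminals. It has $(\kappa+1)n+\sigma$ weights. A target with all poles in the open right half-plane must equal the unstable part of the network, so it is a semialgebraic function of those weights. Such targets of order $\nu$ form a family of dimension $\sigma\nu$. The conclusion of Theorem 3 for all large $n$ therefore requires $\kappa\ge(1-\varepsilon)\sigma-1$.

## VII. Conclusions and future work

For networks with self-loops and suitably attached inputs and outputs, the connectivity needed for realization is bounded independently of network size. Reciprocal networks of connectivity $O((m+q)^2)$ realize generic systems of order $n$ exactly over $\mathbb C$. Directed networks of connectivity $O(m+q)$ realize every real controller of order at most $n/2$, up to an arbitrarily small stable error.

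Three questions remain open. First, we do not know whether high connectivity gives exact real realizations of almost all real systems of order $n$. Second, when $m$ and $q$ are very different, there is a gap between the lower bound $mq$ and the upper bound $O((m+q)^2)$; we also did not optimize the constants. Third, Theorem 3 uses large weights of both signs, and a version with bounded or sign-constrained weights would be closer to neural circuits.
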